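\documentclass[11pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eqd}{\overset{\mathrm{d}}{=}}
\newcommand{\ff}[1]{^{\underline{#1}}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Be}{Beta}
\DeclareMathOperator{\TV}{TV}

\begin{document}
\title[]{1-Wasserstein Distance Between Dependent Points of the Standard Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Choose a probability measure $\mu$ on $\{1,\dots,n\}$ uniformly, observe $N$ samples from it, and draw $\nu$ from the posterior distribution. We show that $\mu-\nu$ has the law of the difference of two independent uniform points of the simplex, multiplied by the square root of an independent $\Be(n,N)$ variable. This gives closed forms for the first two moments of $W_1(\mu,\nu)$. The same kind of scaling holds for every Dirichlet process, and it characterizes the Dirichlet process among nondegenerate proper species sampling priors. More generally, each linear combination of successive posterior draws under a Dirichlet prior has the law of a combination of independent draws, whose coefficients are the eigenvalues of an explicit random matrix. As a consequence, a time average of the stationary neutral Fleming--Viot process with parent-independent mutation has the law of a random convex combination of independent Dirichlet processes.
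\end{abstract}

\maketitle

\section{Introduction}

The 1-Wasserstein distance is the least cost of carrying one probability measure onto another. On a compact metric space $(\chi,d)$, Kantorovich--Rubinstein duality gives
\[
W_1(\mu,\nu)=\sup\{\mu(f)-\nu(f): f \text{ is 1-Lipschitz}\},
\]
where $\mu(f)=\int f\,d\mu$. Thus $W_1(\mu,\nu)$ is a norm of $\mu-\nu$. So is the total variation distance $\TV(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$.

Take $\chi=[n]=\{1,\dots,n\}$ with $n\ge2$ and $d(i,j)=|i-j|$. The probability measures on $[n]$ form the standard simplex $\mathcal P_n$. Let $X_n$ be the $W_1$ distance between two independent uniform points of $\mathcal P_n$. Bourn and Willenbring \cite{BW} found a recurrence for $\E(X_n)$, and Erickson \cite{Er} treated the mean for more than two independent points. Frohmader and Volkmer \cite{FV} evaluated the first two moments of $X_n$. Their formulas can be written as
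\begin{equation}\label{eq_FV}
\E(X_n)=\frac{\sqrt\pi\,(n-1)}{4}\cdot\frac{\Gamma(n)}{\Gamma(n+\frac12)},\qquad
\E(X_n^2)=\frac{(n-1)(7n-4)}{30}\cdot\frac{\Gamma(n)}{\Gamma(n+1)}.
\end{equation}

The two measures being compared are often not independent. One may be a guess at the other, based on data, or the two may describe one population at different times. Suppose that $\mu$ is uniform on $\mathcal P_n$, that we observe $N$ independent samples from $\mu$, and that $\nu$ is drawn from the conditional law of $\mu$ given the samples. Then $\nu$ is also uniform. Put $X_{n,N}=W_1(\mu,\nu)$, so that $X_{n,0}$ has the law of $X_n$. How does the law of $X_{n,N}$ change with $N$?

We show that it changes only by an independent scale factor. In \eqref{eq_FV}, the effect is to replace $n$ by $n+N$ in the gamma functions and nowhere else. Behind this is an identity for the vector $\mu-\nu$, which extends to any linear combination of any number of successive draws.

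The pair $(\mu,\nu)$ is one step of a well-known Gibbs sampler \cite{DKS}, and Griffiths and Span\`o \cite{GS} expand its joint density in orthogonal polynomials. The closest precedent we know for our identities is the classical fact that certain sums of correlated gamma variables can be rewritten as weighted sums of independent ones \cite{Ki,KA}. There the weights are deterministic and no normalization to total mass one is imposed. For posterior distributions in the Wasserstein metric, upper bounds on the rate of concentration are given for general priors in \cite{DR} (exchangeable data) and \cite{CDFM} (a fixed true measure). We obtain exact laws at every sample size, for Dirichlet priors with the true measure drawn from the prior.

Section \ref{sec_main} states four theorems and draws some consequences. Section \ref{sec_approach} reduces the first two to moment identities and explains the method. Sections \ref{sec_one}--\ref{sec_four} contain the proofs, in order. A binomial sum and an algebraic reduction are left to the appendices.

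\section{Main Results and Discussion}\label{sec_main}

Let $\alpha$ be a Borel measure on the compact metric space $\chi$, with total mass $0<\theta<\infty$. A random probability measure $\mu$ is a \textit{Dirichlet process}, with law $\D(\alpha)$, if for every finite Borel partition $(E_i)$ the vector $(\mu(E_i))$ is Dirichlet with parameters $(\alpha(E_i))$. The uniform distribution on $\mathcal P_n$ is the case of counting measure on $[n]$, where $\theta=n$.

Define a Markov kernel $K_N^\alpha$ as follows. Given $\mu$, take independent samples $\xi_1,\dots,\xi_N$ from $\mu$, and return a draw $\nu$ from $\D(\alpha+\delta_{\xi_1}+\dots+\delta_{\xi_N})$. If $\mu\sim\D(\alpha)$, this last law is the posterior \cite{Fe}. Hence, given the samples, $\mu$ and $\nu$ are independent and identically distributed.

In Theorems \ref{thm_pair}--\ref{thm_diffusion}, the measures $\eta_1,\eta_2,\dots$ have law $\D(\alpha)$ and are independent of each other and of their coefficients. Equality in law of random measures refers to their joint values on finitely many Borel sets. We read $\Be(\theta,0)$ as the point mass at $1$.

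\begin{thm}\label{thm_pair}
Let $\mu\sim\D(\alpha)$ and let $\nu$ be drawn from $K_N^\alpha(\mu)$. Then
\[
\mu-\nu\eqd\sqrt B\,(\eta_1-\eta_2),\qquad B\sim\Be(\theta,N).
\]
\end{thm}

\begin{thm}\label{thm_chain}
Let $\mu_1,\dots,\mu_k$ be a Markov chain in which $\mu_1\sim\D(\alpha)$ and $\mu_j$ is drawn from $K^\alpha_{N_j}(\mu_{j-1})$ for $j\ge2$. Fix $s_1,\dots,s_k\in\R$. There are random unit vectors $z_1,\dots,z_k\in\R^k$, whose joint law depends only on $\theta$, $(N_j)$ and $(s_j)$, such that
\[
\sum_{j=1}^k s_j\mu_j\eqd\sum_{j=1}^k\Lambda_j\eta_j,
\]
where $\Lambda_1\ge\dots\ge\Lambda_k$ are the eigenvalues of $\sum_j s_jz_jz_j^T$.
\end{thm}

The vectors $z_j$ are constructed in Section \ref{sec_approach}. For the next result, let $(\mu_t)$ be the stationary neutral Fleming--Viot process with parent-independent mutation measure $\alpha/2$. Its marginal law is $\D(\alpha)$. For $\chi=[n]$ it is the Wright--Fisher diffusion with generator
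\[
\frac12\sum_{i,j}y_i(\delta_{ij}-y_j)\partial_i\partial_j+\frac12\sum_i(\alpha_i-\theta y_i)\partial_i .
\]
Let $D_t$ be the pure death process that starts from infinity and jumps from $N$ to $N-1$ at rate $N(N+\theta-1)/2$.

\begin{thm}\label{thm_diffusion}
Fix $t>0$, and let $B_t$ have conditional law $\Be(\theta,D_t)$ given $D_t$. Then $\E(B_t)=1-e^{-\theta t/2}$ and
\[
\mu_t-\mu_0\eqd\sqrt{B_t}\,(\eta_1-\eta_2).
\]
Moreover, there are random weights $\Lambda_1\ge\Lambda_2\ge\dots\ge0$ with sum $1$, whose law depends only on $\theta$ and $t$, such that
\[
\frac1t\int_0^t\mu_u\,du\eqd\sum_{j=1}^\infty\Lambda_j\eta_j .
\]
\end{thm}

The last result is a converse to Theorem \ref{thm_pair}. A \textit{proper species sampling prior} is the law of $\sum_iP_i\delta_{Z_i}$, where the random weights $P_i\ge0$ have sum $1$, and the $Z_i$ are independent samples from a nonatomic probability measure $H$, independent of the weights. The Pitman--Yor processes are examples.

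\begin{thm}\label{thm_converse}
Let $\mu$ follow a proper species sampling prior, and assume that $\mu$ is not almost surely a point mass. Let $\nu$ be a posterior draw given one sample from $\mu$. Suppose that $\mu-\nu\eqd C(\eta_1-\eta_2)$, where $\eta_1,\eta_2$ are copies of $\mu$, $C\ge0$, and $C,\eta_1,\eta_2$ are independent. Then $\mu\sim\D(\theta H)$ for some $\theta>0$.
\end{thm}

\subsection{Closed Forms on $\mathcal P_n$}

For $p>0$ we have
\begin{equation}\label{eq_beta}
\E(B^{p/2})=\frac{\Gamma(\theta+p/2)}{\Gamma(\theta)}\cdot\frac{\Gamma(\theta+N)}{\Gamma(\theta+N+p/2)}.
\end{equation}
Combining Theorem \ref{thm_pair} with \eqref{eq_FV} therefore gives
\[
\E(X_{n,N})=\frac{2^{2n+2N-3}(n-1)\,(n+N-1)!^2}{(2n+2N-1)!},\qquad
\E(X_{n,N}^2)=\frac{(n-1)(7n-4)}{30(n+N)}.
\]
In particular, the unit normalized mean $\E(X_{n,N})/(n-1)$ depends only on $n+N$. One more observation reduces it exactly as much as one more point in the ground set. Some values for $n=3$ follow.

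\renewcommand{\arraystretch}{1.3}
\begin{center}
\begin{tabular}{|l||l|l|l|}\hline
$N$ & $\E(X_{3,N})$ & $\E(X_{3,N}^2)$ & $\mathrm{Var}(X_{3,N})$\\ \hline
$0$ & $0.5333$ & $0.3778$ & $0.09333$\\ \hline
$1$ & $0.4571$ & $0.2833$ & $0.07435$\\ \hline
$2$ & $0.4063$ & $0.2267$ & $0.06155$\\ \hline
$3$ & $0.3694$ & $0.1889$ & $0.05243$\\ \hline
$4$ & $0.3410$ & $0.1619$ & $0.04563$\\ \hline
\end{tabular}
\end{center}

\smallskip
For the Wright--Fisher diffusion with uniform stationary law, Theorem \ref{thm_diffusion} gives
\[
\E\big(W_1(\mu_0,\mu_t)^2\big)=\frac{(n-1)(7n-4)}{30n}\,\big(1-e^{-nt/2}\big).
\]

\subsection{Other Distances and Asymptotic Behavior}

The factor \eqref{eq_beta} is the same for every ground metric and for total variation. If $\alpha$ is nonatomic, then $\eta_1$ and $\eta_2$ are almost surely mutually singular. In that case Theorem \ref{thm_pair} gives the exact law
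\[
\TV(\mu,\nu)^2\sim\Be(\theta,N).
\]

Now let $\|\mu-\nu\|$ denote either $W_1$ or $\TV$. Let $r_N$ be the Bayes risk, that is, the infimum of $\E\|\mu-\hat\mu\|$ over estimators $\hat\mu$ based on the $N$ samples. The triangle inequality, and Jensen's inequality for the posterior mean, give $\frac12\E\|\mu-\nu\|\le r_N\le\E\|\mu-\nu\|$. By \eqref{eq_beta}, as $N\to\infty$,
\[
\E\|\mu-\nu\|\sim\frac{\Gamma(\theta+\frac12)}{\Gamma(\theta)}\cdot\frac{\E\|\eta_1-\eta_2\|}{\sqrt N},
\]
provided $\alpha$ is not concentrated at one point. So $r_N$ has exact order $N^{-1/2}$, whatever the dimension of $\chi$. This is an average over the prior, and does not give a rate at a fixed true measure.

\section{Approach}\label{sec_approach}

We write $(x)_r$ and $x\ff r$ for the rising and falling factorials. Recording only the masses of the cells of a finite partition turns the chain in Theorem \ref{thm_chain} into a chain of the same kind on a finite set, with the same $\theta$. For Theorems \ref{thm_pair} and \ref{thm_chain} we may therefore take $\chi=[n]$ and $\alpha=(\alpha_1,\dots,\alpha_n)$ with $\alpha_i\ge0$. All the random vectors involved are bounded. By the Cram\'er--Wold theorem it is enough to fix $f\in\R^n$, integrate $f$ against both sides, and compare moments. We will use the Dirichlet moments
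\begin{equation}\label{eq_moments}
\E\prod_i\eta(\{i\})^{h_i}=\frac{\prod_i(\alpha_i)_{h_i}}{(\theta)_{h}},\qquad \eta\sim\D(\alpha),\quad h=\sum_ih_i .
\end{equation}
For Theorem \ref{thm_pair}, the comparison is a generating function calculation.

For Theorem \ref{thm_chain} we first construct the vectors $z_j$. The \textit{spectral measure} of a real symmetric matrix $A$ at a unit vector $z$ gives each eigenvalue the squared length of the projection of $z$ onto its eigenspace. Put $N_1=0$, let $A_0$ be the $k\times k$ zero matrix, and let $z_0$ be any unit vector. For $j=1,\dots,k$ do the following.
\begin{enumerate}
\item Let $\sigma$ be the spectral measure of $A_{j-1}$ at $z_{j-1}$, and draw $\sigma'$ from $K_{N_j}^{\theta\delta_0}(\sigma)$.
\item By a fixed measurable rule, choose a unit vector $z_j$ at which $A_{j-1}$ has spectral measure $\sigma'$.
\item Set $A_j=A_{j-1}+s_jz_jz_j^T$.
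\end{enumerate}
The second step is possible because $A_{j-1}$ has rank less than $k$. Its spectrum thus contains $0$, and so contains the support of $\sigma'$.

We will write the moments on the two sides of Theorem \ref{thm_chain} as the same expression in two operators $L$ and $R$, acting on two different polynomial rings. On both rings the operators satisfy the cubic Serre relations
\begin{equation}\label{eq_serre}
(\ad L)^3R=0,\qquad(\ad R)^3L=0,
\end{equation}
where $(\ad X)Y=[X,Y]=XY-YX$. These relations reduce the theorem to the case in which every $N_j$ is zero, and there it is immediate.

\section{Proof of Theorem \ref{thm_pair}}\label{sec_one}

Put $\tau=\theta+N$ and $M_{a,b}=\E(\mu(f)^a\nu(f)^b)$, and define the formal power series
\[
G_N(x,y)=\sum_{a,b\ge0}\frac{(\tau)_a(\tau)_b}{a!\,b!}M_{a,b}\,x^ay^b .
\]
The vector $c=(c_1,\dots,c_n)$ of sample counts has probability $\frac{N!}{(\theta)_N}\prod_i\frac{(\alpha_i)_{c_i}}{c_i!}$. Given $c$, the measures $\mu$ and $\nu$ are independent with law $\D(\alpha+c)$. From \eqref{eq_moments} we get the Cifarelli--Regazzini identity \cite{CR}
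\[
\sum_{a\ge0}\frac{(\tau)_a}{a!}\,\E(\mu(f)^a\mid c)\,x^a=\prod_i(1-xf_i)^{-\alpha_i-c_i}.
\]
Multiplying this by the same identity for $\nu$ and summing over all $c$ by the binomial series, we find
\begin{equation}\label{eq_gf}
\sum_{N\ge0}\frac{(\theta)_N}{N!}\rho^NG_N(x,y)=\prod_i\big(1-\rho-(x+y)f_i+xyf_i^2\big)^{-\alpha_i}.
\end{equation}
Define numbers $g_{l,j}$, which do not depend on $N$, by
\[
\prod_i(1-uf_i+vf_i^2)^{-\alpha_i}=\sum_{l,j\ge0}g_{l,j}\,(\theta)_{l+j}\,u^lv^j .
\]
The right side of \eqref{eq_gf} is then $\sum g_{l,j}(\theta)_{l+j}(x+y)^l(xy)^j(1-\rho)^{-\theta-l-j}$. Since $(\theta)_{l+j}(\theta+l+j)_N=(\theta)_N(\tau)_{l+j}$, the coefficient of $\rho^N$ gives
\[
G_N(x,y)=\sum_{l,j\ge0}g_{l,j}\,(\tau)_{l+j}\,(x+y)^l(xy)^j .
\]
Reading off $M_{a,b}$, we obtain
\[
\frac{\E\big((\mu(f)-\nu(f))^m\big)}{m!}
=\sum_{l+2j=m}(-1)^jg_{l,j}\sum_{i=0}^l(-1)^i\binom li\frac{(\tau)_{l+j}}{(\tau)_{i+j}(\tau)_{l-i+j}} .
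\]
By Appendix \ref{app_sum}, the inner sum is zero for odd $l$ and equals $(-1)^r(2r)!/(r!\,(\tau)_{r+j})$ for $l=2r$. So the odd moments vanish, and the moment of order $2h$ is $C_h/(\theta+N)_h$ with $C_h$ independent of $N$. The case $N=0$ is that of independent measures. Hence
\[
\E\big((\mu(f)-\nu(f))^{2h}\big)=\frac{(\theta)_h}{(\theta+N)_h}\,\E\big((\eta_1(f)-\eta_2(f))^{2h}\big).
\]
The fraction is $\E(B^h)$, and the theorem follows. \qed

\section{Proof of Theorem \ref{thm_chain}}\label{sec_two}

By a \textit{graded pair} we mean a real vector space $V=\bigoplus_{h\ge0}V_h$ with linear operators $L,R$ such that $LV_0=0$, $LV_{h+1}\subseteq V_h$ and $RV_h\subseteq V_{h+1}$. For any graded pair, define a linear operator $\K_N$ by
\begin{equation}\label{eq_K}
\K_N=\frac1{(\theta+N)_h}\sum_{r=0}^h\frac{N\ff{h-r}}{r!}L^r\quad\text{on }V_h,
\end{equation}
and set
\[
\W_m=\sum_{m_1+\dots+m_k=m}\ \frac{s_1^{m_1}\cdots s_k^{m_k}}{m_1!\cdots m_k!}\,\K_{N_1}R^{m_1}\cdots\K_{N_k}R^{m_k}\quad\text{on }V_0 .
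\]
On $V_h$ we have $\K_0=L^h/(h!\,(\theta)_h)$, so $\K_0$ maps $V$ into $V_0$. Since $N_1=0$, the operator $\W_m$ is a linear combination of words with $m$ letters $L$ and $m$ letters $R$. The coefficients depend on $\theta$, $(N_j)$ and $(s_j)$, but not on the graded pair.

\subsection{The Chain of Measures}

Take $V=\R[y_1,\dots,y_n]$, graded by degree. Let $R$ be multiplication by $\sum_if_iy_i$, and let
\[
L=\sum_iL_i,\qquad L_i=y_i\partial_i^2+\alpha_i\partial_i .
\]
We claim that for $F\in V$ and $y\in\mathcal P_n$,
\begin{equation}\label{eq_kernel}
\E F(\nu)=(\K_NF)(y)\quad\text{if $\nu$ is drawn from }K_N^\alpha(y).
\end{equation}
It suffices to take $F=\prod_iy_i^{h_i}$, of degree $h$. By \eqref{eq_moments}, the left side is $\E\prod_i(\alpha_i+c_i)_{h_i}/(\theta+N)_h$, where $c$ is multinomial with parameters $N$ and $y$. Vandermonde's identity and direct differentiation give
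\begin{align*}
(\alpha_i+c_i)_{h_i}&=\sum_{r}\binom{h_i}{r}(\alpha_i+h_i-1)\ff{r}\;c_i\ff{h_i-r},\\
\frac{L_i^{r}}{r!}\,y_i^{h_i}&=\binom{h_i}{r}(\alpha_i+h_i-1)\ff{r}\;y_i^{h_i-r}.
\end{align*}
The $L_i$ commute, and $\E\prod_ic_i\ff{j_i}=N\ff{j_1+\dots+j_n}\prod_iy_i^{j_i}$. This proves \eqref{eq_kernel}. Applying it at each step of the chain, we get
\begin{equation}\label{eq_left}
\frac1{m!}\,\E\Big(\sum_js_j\mu_j(f)\Big)^m=\W_m1 .
\end{equation}

We have $[L_i,y_i]=2y_i\partial_i+\alpha_i$. It follows that $(\ad L)^2R=2\sum_if_iL_i$ and $(\ad R)^2L=2\sum_if_i^2y_i$. The first commutes with $L$ and the second with $R$, so this pair satisfies \eqref{eq_serre}.

\subsection{The Chain of Matrices}

Take $V'=\R[p_1,p_2,\dots;q_0,q_1,\dots]$, graded by total degree in the variables $q_a$. Let
\[
L'=\sum_{a,b\ge0}q_{a+b}\,\partial_{q_a}\partial_{q_b}+\theta\,\partial_{q_0}
\]
and $R'=R_p+R_q$, where
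\[
R_p=\sum_{a\ge1}a\,q_{a-1}\partial_{p_a},\qquad R_q=\sum_{a,b\ge0}q_aq_b\,\partial_{q_{a+b+1}} .
\]
This is a graded pair, and we write $\K_N'$ and $\W_m'$ for the corresponding operators. Give $p_a$ and $q_a$ the \textit{weight} $a$. Then $L'$ preserves weight and $R'$ lowers it by one.

We regard $F\in V'$ as a function of a self-adjoint matrix $A$ and a vector $z$ by setting
\[
p_a=\tr A^a,\qquad q_a=z^*A^az .
\]
When $A$ moves in the direction $zz^*$, the derivative of $p_a$ is $aq_{a-1}$ and that of $q_a$ is $\sum_{b+c=a-1}q_bq_c$. Thus $R'$ is differentiation in that direction, and
\begin{equation}\label{eq_shift}
F(A+szz^*,z)=(e^{sR'}F)(A,z),
\end{equation}
where the exponential series terminates.

Next fix a singular matrix $A$ with distinct eigenvalues $x_0=0,x_1,\dots,x_l$. Let $y_i$ be the squared length of the projection of $z$ onto the eigenspace of $x_i$. Then $q_a=\sum_iy_ix_i^a$, with $0^0=1$, so each $F\in V_h'$ becomes a homogeneous polynomial of degree $h$ in $y$. By the chain rule, $L'$ acts on it as $\sum_iy_i\partial_{y_i}^2+\theta\partial_{y_0}$. This is the operator $L$ of the previous subsection for the parameter measure $\theta\delta_0$. Therefore \eqref{eq_kernel} and \eqref{eq_shift} give
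\begin{equation}\label{eq_step}
\E\big(F(A_j,z_j)\mid A_{j-1},z_{j-1}\big)=\big(\K'_{N_j}e^{s_jR'}F\big)(A_{j-1},z_{j-1}).
\end{equation}

Write $\log\E e^{x\eta_1(f)}=\sum_{a\ge1}\kappa_ax^a$, and define $\Phi_m\in V_0'$, of weight $m$, by
\[
\sum_{m\ge0}\Phi_mx^m=\exp\sum_{a\ge1}\kappa_ap_ax^a .
\]
For a symmetric matrix $A$ of any size, with eigenvalues $\lambda_j$, independence of the $\eta_j$ gives $\Phi_m(A)=\E(\sum_j\lambda_j\eta_j(f))^m/m!$.

Now apply \eqref{eq_step} $k$ times, starting from $\Phi_m$, and expand the exponentials. Terms with more than $m$ letters $R'$ are zero. Terms with fewer lie in $V_0'$ and have positive weight, so they vanish at $A_0=0$. The remaining terms have degree and weight zero, so they are constants. Hence
\begin{equation}\label{eq_right}
\frac1{m!}\,\E\Big(\sum_j\Lambda_j\eta_j(f)\Big)^m=\W_m'\Phi_m .
\end{equation}

\subsection{The Relations for $L'$ and $R'$}

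To prove \eqref{eq_serre} for this pair, we introduce a parameter $\beta$, as is customary in random matrix theory, and extrapolate from real and complex matrices to $\beta=0$. In this subsection $\theta$ is a variable. Put
\[
L'_\beta=L'+\frac\beta2\sum_{a\ge1}p_a\partial_{q_a}.
\]

Let $z$ range over $\R^\ell$ if $\beta=1$ and over $\mathbb C^\ell$ if $\beta=2$, and let $A$ be real symmetric or Hermitian accordingly. Let $\nabla$ and $\Delta$ be the gradient and Laplacian in the real coordinates of $z$. Diagonalizing $A$ shows that
\[
\nabla q_a\cdot\nabla q_b=4q_{a+b},\qquad\Delta q_a=2\beta\tr A^a .
\]
So for $\theta=\beta\ell/2$ the operator $L'_\beta$ acts as $\Delta/4$. In real linear coordinates $A_e$ on the space of matrices, $R'$ acts as $\sum_ec_e(z)\,\partial/\partial A_e$, where the $c_e$ are quadratic polynomials. The derivatives $\partial/\partial A_e$ commute with $\Delta$ and with all the $c_e$. Each commutator with $\Delta$ lowers the degree of polynomial coefficients, so $(\ad\Delta)^3c_e=0$. Since $\Delta$ has order two, we also have $[c_e,[c_{e'},[c_{e''},\Delta]]]=0$. Thus, for each $F\in V'$, the polynomials
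\begin{equation}\label{eq_two}
\big((\ad L'_\beta)^3R'\big)F\qquad\text{and}\qquad\big((\ad R')^3L'_\beta\big)F
\end{equation}
vanish as functions of $(A,z)$ when $\beta\in\{1,2\}$ and $\theta=\beta\ell/2$.

For fixed $F$, the expressions \eqref{eq_two} are polynomials in $\theta$, $\beta$, $p_1,\dots,p_M$ and $q_0,\dots,q_M$ for some $M$. For $\ell>M$, these $p_a$ and $q_a$ are algebraically independent functions of $(A,z)$. Indeed, take $A$ diagonal with distinct entries. The Jacobian with respect to those entries and the $|z_i|^2$ is then block triangular, with Vandermonde blocks of full rank. So for $\beta\in\{1,2\}$ the polynomials \eqref{eq_two} are zero for infinitely many $\theta$, and hence for all $\theta$.

The operator $(\ad R')^3L'_\beta$ is affine in $\beta$. It vanishes at $\beta=1,2$, so it vanishes at $\beta=0$. For the other relation, let $\beta\ne0$ and use $\beta p_a$ as a variable in place of $p_a$. This turns $L'_\beta$ into $L'_1$ and $R'$ into $\beta R_p+R_q$. Hence $(\ad L'_\beta)^3R'=0$ if and only if
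\[
\beta\,(\ad L'_1)^3R_p+(\ad L'_1)^3R_q=0 .
\]
This equation is affine in $\beta$ and holds at $\beta=1,2$. So $(\ad L'_\beta)^3R'$ vanishes for every $\beta\neq0$. Being polynomial in $\beta$, it also vanishes at $\beta=0$. This proves \eqref{eq_serre} for $(L',R')$.

\subsection{Comparison}

By \eqref{eq_left} and \eqref{eq_right}, it remains to show that
\begin{equation}\label{eq_words}
w(L,R)\,1=w(L',R')\,\Phi_m
\end{equation}
for every word $w$ in which each letter occurs $m$ times. Both pairs satisfy \eqref{eq_serre}. By Appendix \ref{app_words}, we may therefore assume that
\[
w=L^{m_1}R^{m_1}\cdots L^{m_l}R^{m_l},\qquad m_1+\dots+m_l=m .
\]

Consider the two chains with length $l$, with all $N_j=0$, and with arbitrary $s_1,\dots,s_l$. The measures $\mu_j$ are independent. In the matrix chain we always have $\sigma'=\delta_0$, so $z_j$ lies in the kernel of $A_{j-1}$, and $A_l$ has eigenvalues $s_1,\dots,s_l$. In this case the left sides of \eqref{eq_left} and \eqref{eq_right} agree. So do the coefficients of $s_1^{m_1}\cdots s_l^{m_l}$ on the right sides. By the formula for $\K_0$, these coefficients are the two sides of \eqref{eq_words}, each divided by $\prod_jm_j!^2(\theta)_{m_j}$. This proves \eqref{eq_words} and the theorem. \qed

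\medskip
As a check, take $k=2$, $N_2=N$ and $s_1\ne0$. At the second step $\sigma=\delta_{s_1}$, so $\sigma'$ gives mass $B\sim\Be(\theta,N)$ to $0$. Then $(z_1\cdot z_2)^2=1-B$, and
\[
\Lambda_1+\Lambda_2=s_1+s_2,\qquad\Lambda_1\Lambda_2=s_1s_2B .
\]
For $(s_1,s_2)=(1,-1)$ the eigenvalues are $\pm\sqrt B$. This is a second proof of Theorem \ref{thm_pair}.

\section{Proof of Theorem \ref{thm_diffusion}}\label{sec_three}

Ethier and Griffiths \cite{EG} proved that the transition kernel of $(\mu_t)$ over a time $t>0$ is
\begin{equation}\label{eq_EG}
\sum_{N\ge0}\Prob(D_t=N)\,K_N^\alpha .
\end{equation}
The identity for $\mu_t-\mu_0$ follows from Theorem \ref{thm_pair} by conditioning on $N$. Put $\bar\alpha=\alpha/\theta$. The drift gives $\E(\mu_t-\bar\alpha\mid\mu_0)=e^{-\theta t/2}(\mu_0-\bar\alpha)$, while by \eqref{eq_EG} the factor is $\E(D_t/(\theta+D_t))=1-\E(B_t)$. Thus $\E(B_t)=1-e^{-\theta t/2}$. In particular,
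\[
\E\TV(\mu_u,\mu_v)\le\sqrt{\theta|u-v|/2}.
\]

Let $\bar\mu=t^{-1}\int_0^t\mu_u\,du$ and $\bar\mu_k=k^{-1}\sum_{j=1}^k\mu_{jt/k}$. Then
\begin{equation}\label{eq_riemann}
\E\TV(\bar\mu,\bar\mu_k)\le\sqrt{\theta t/(2k)} .
\end{equation}
By \eqref{eq_EG}, the measures $\mu_{jt/k}$ form a chain as in Theorem \ref{thm_chain}, with $N_2,\dots,N_k$ independent copies of $D_{t/k}$. Conditioning on these gives $\bar\mu_k\eqd\sum_j\Lambda_j^{(k)}\eta_j$. The weights are the eigenvalues of a positive semidefinite matrix of trace one, and their law depends only on $\theta$, $t$ and $k$.

The nonincreasing nonnegative sequences with sum at most one form a compact set in the product topology. So $\Lambda^{(k)}$, padded with zeros, converges in law to some $\Lambda$ along a subsequence that depends only on $\theta$ and $t$. Every sequence $\lambda$ in this set has $\sum_{j>J}\lambda_j^2\le1/J$. Hence, for bounded measurable $f$, the tail $\sum_{j>J}\lambda_j(\eta_j(f)-\bar\alpha(f))$ has second moment at most $\|f\|_\infty^2/J$. With \eqref{eq_riemann}, this uniform bound lets us pass to the limit in $\bar\mu_k-\bar\alpha\eqd\sum_j\Lambda_j^{(k)}(\eta_j-\bar\alpha)$. We obtain
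\[
\bar\mu\eqd\sum_j\Lambda_j\eta_j+\Big(1-\sum_j\Lambda_j\Big)\bar\alpha .
\]

To see that $\sum_j\Lambda_j=1$, we are free to use any $\alpha$ of mass $\theta$. Take a nonatomic one on $[0,1]$. Each $\bar\mu_k$ is purely atomic, so by \eqref{eq_riemann} the measure $\bar\mu$ is almost surely purely atomic. The coefficient of $\bar\alpha$ must therefore vanish. \qed

\section{Proof of Theorem \ref{thm_converse}}\label{sec_four}

The \textit{shape} of a nonzero finite purely atomic measure is the ranked sequence of its atom sizes, divided by its total mass. Let $\Pi$ be the law of the shape of $\mu$. Let $\xi$ be the observed sample and put $U=\mu(\{\xi\})>0$. When $U<1$, let $Q$ be the shape of $\mu$ with the atom at $\xi$ removed.

Given the weights and the index of the sampled atom, all the locations are still independent with law $H$. So $(U,Q)$ is independent of $\xi$. The measure $\nu$ is built from the same $\xi$, an independent copy $(U',Q')$, and new independent locations. Almost surely $\xi$ is the only atom shared by $\mu$ and $\nu$. The positive and negative parts of $\mu-\nu$ therefore both have mass $1-T$, where $T=\min(U,U')$. When $T<1$, call their shapes $S^+$ and $S^-$. If also $U\le U'$, then $S^+=Q$, and $S^-$ is a function of $(U,U',Q')$.

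The two parts of $C(\eta_1-\eta_2)$ are $C\eta_1$ and $C\eta_2$. So the hypothesis implies
\begin{equation}\label{eq_shapes}
\E\big(\psi(T)\phi(S^+)\phi(S^-)\big)=\Pi(\phi)^2\,\E\psi(T)
\end{equation}
for all bounded measurable $\phi$ and $\psi$ with $\psi(1)=0$. Put $\omega=2\cdot\mathbf 1_{U<U'}+\mathbf 1_{U=U'}$. By symmetry between $\mu$ and $\nu$, we can rewrite \eqref{eq_shapes} as
\[
\E\big(\psi(U)\,\phi(Q)\,\omega\,\phi(S^-)\big)=\Pi(\phi)^2\,\E\big(\psi(U)\,\omega\big).
\]
Since $U'$ is an independent copy of $U$, we have $\E(\omega\mid U)>0$ almost surely. On $\{U<1\}$ define
\[
a=\E(\phi(Q)\mid U),\qquad b=\frac{\E(\omega\phi(S^-)\mid U)}{\E(\omega\mid U)} .
\]
Given $U$, the shape $Q$ is independent of $(U',Q')$. Hence $ab=\Pi(\phi)^2$ almost surely on $\{U<1\}$. Replacing $\phi$ by $\phi+1$ gives $a+b=2\Pi(\phi)$, and so $a=b=\Pi(\phi)$. Thus, on $\{U<1\}$, the conditional law of $Q$ given $U$ is $\Pi$.

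What remains is McCloskey's characterization (see \cite{Pi}), for which we include a short argument. Let $u_r=\E(U^r)=\E\sum_iP_i^{r+1}$. By assumption $0<u_r<1$ for $r\ge1$. We compute $\E\sum_{i\ne j}P_iP_j^{r+1}$ in two ways, regarding first $j$ and then $i$ as the sampled atom. This gives
\[
u_r-u_{r+1}=u_r\,\E\big((1-U)^{r+1}\big),\qquad r\ge1 .
\]
When all terms are moved to the right, the coefficient of $u_{r+1}$ is $1+(-1)^{r+1}u_r\neq0$. So $u_1$ determines every moment. The $\Be(1,\theta)$ law with $1/(1+\theta)=u_1$ satisfies these equations, both sides being $u_r\theta/(\theta+r+1)$. Therefore $U\sim\Be(1,\theta)$, and $Q$ is independent of $U$ with law $\Pi$.

Repeating the sampling on $Q$, we see that the weights of $\mu$ in size-biased order are $U_i\prod_{j<i}(1-U_j)$, with the $U_i$ independent $\Be(1,\theta)$ variables. By Sethuraman's theorem \cite{Se}, these weights, placed at independent samples from $H$, form a random measure with law $\D(\theta H)$. \qed

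\appendix

\section{A Binomial Sum}\label{app_sum}

Let $\tau>0$ and $c=\tau+j$. The Chu--Vandermonde identity gives
\[
\frac{(\tau)_{l+j}}{(\tau)_{i+j}(\tau)_{l-i+j}}
=\frac1{(\tau)_j}\cdot\frac{(c)_l}{(c)_i(c)_{l-i}}
=\sum_{0\le r\le l/2}\frac{i\ff r\,(l-i)\ff r}{r!\,(\tau)_{r+j}} .
\]
For $2r\le l$, the binomial theorem gives
\[
\sum_{i=0}^l(-1)^i\binom li\,i\ff r\,(l-i)\ff r=(-1)^r\frac{l!}{(l-2r)!}\,(1-1)^{l-2r},
\]
which is zero unless $l=2r$. Therefore
\[
\sum_{i=0}^l(-1)^i\binom li\frac{(\tau)_{l+j}}{(\tau)_{i+j}(\tau)_{l-i+j}}=
\begin{cases}
\dfrac{(-1)^r(2r)!}{r!\,(\tau)_{r+j}}&\text{if }l=2r,\\[2mm]
0&\text{if $l$ is odd.}
\end{cases}
\]

\section{Reduction of Words}\label{app_words}

We prove the following statement. \textit{Let $w$ be a word with $m$ letters $L$ and $m$ letters $R$. There is a linear combination of the words
\[
L^{m_1}R^{m_1}\cdots L^{m_l}R^{m_l},\qquad m_1+\dots+m_l=m,
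\]
with coefficients depending only on $w$, that agrees with $w$ on $V_0$ for every graded pair satisfying \eqref{eq_serre}.} Reductions of this kind are due to Ito and Terwilliger \cite{IT,IT2}, who work with the $q$-Serre relations. We give a direct proof of the case we need.

Let $i_1,\dots,i_r$ be the lengths of the maximal runs of equal letters in a word, read from the right. Call the word \textit{reducible} if $i_{e-1}>i_e$ and $i_e\le i_{e+1}$ for some $1<e<r$. These three runs form a factor $Y^cX^bY^a$ with $\{X,Y\}=\{L,R\}$, $a>b$ and $c\ge b$. Put $h=a+c$, so that $h\ge2b+1$.

Since $\ad Y$ is a derivation and $(\ad Y)^3X=0$, we have $(\ad Y)^{2b+1}X^b=0$. This says that the sequence
\[
g(j)=Y^{h-j}X^bY^j,\qquad0\le j\le h,
\]
has vanishing differences of order $2b+1$. By Lagrange interpolation, $g(a)$ is a linear combination of the $2b+1$ values $g(j)$ with $j\le b$ or $h-j<b$. The coefficients depend only on $a$, $b$ and $c$.

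For each such $j$ we have $\min(j,h-j)\le b\le\min(a,c)$, and so $j^2+(h-j)^2\ge a^2+c^2$. Equality holds only if $j=b=c$. If a run disappears, any resulting merger increases the sum of the squared run lengths further. So replacing $g(a)$ by $g(j)$ strictly increases $\sum_ei_e^2$, except when $j=b=c$. In that case the runs $(a,b,b)$ become $(b,b,a)$, which preserves $\sum_ei_e^2$ and strictly increases $\sum_ee\,i_e$. The number of each letter never changes, and there are finitely many words of a given length. Repeated replacement therefore writes $w$ as a linear combination of irreducible words.

Now let $w$ be irreducible, with $m\ge1$. It vanishes on $V_0$ if its rightmost letter is $L$ or if $i_2>i_1$. If $i_2<i_1$, irreducibility forces $i_1>i_2>\dots>i_r$. Then $i_1-i_2+i_3-\dots>0$, which is impossible because the two letters occur equally often. In the remaining case $w=w'L^{i_1}R^{i_1}$, where $w'$ has $m-i_1$ of each letter. Since $L^{i_1}R^{i_1}$ maps $V_0$ into itself, induction on $m$ completes the proof.

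\end{document}
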